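\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}[1]{\,\mathrm{I}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mat}{\mathsf{mat}}
\newcommand{\eqv}{\mathsf{eq}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\vp}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title[Quantum misclassification probability from subproblems]{Sharp thresholds for determining the quantum misclassification probability from subproblems}
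\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Misclassification probability, quantum state discrimination, approximate inclusion--exclusion, statistical equivalence, trace norm}
\subjclass[2020]{Primary: 81P45, 62H30, 60E15. Secondary: 62B15, 41A10}

\begin{abstract}
We study how well the least misclassification probability for $k$ quantum states with given priors is determined by the subproblems with at most $m\ge2$ classes, in the worst case over all finite dimensions. For classical observations, by a theorem of Linial and Nisan, the error probabilities of the subproblems determine it up to a vanishing error once $m/\sqrt k\to\infty$. We show that for quantum states they do so if and only if $m/k\to1$. If $m=o(k)$, two ensembles can agree exactly in all these probabilities while their $k$-class error probabilities tend to $0$ and $1$. If the subproblems are instead known up to statistical equivalence, then the condition $m/\sqrt k\to\infty$ is necessary and sufficient. In the two settings, the largest possible ratios of the $k$-class error probabilities are of the exact orders $k/m$ and $1+k/m^2$, respectively.
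\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, summary and discussion}\label{intro}

Let $k\ge2$ be an integer, let $[k]:=\{1,\dots,k\}$, and let $A=(A_1,\dots,A_k)$ be a family of positive semidefinite operators on a finite-dimensional complex Hilbert space $\HH$, with $\sum_i\tr A_i=1$. Such a family will be called an \emph{ensemble}. No bound on the dimension of $\HH$ is imposed anywhere in this paper.

One may think of an object that belongs to class $i$ with prior probability $\tr A_i$ and is then in the quantum state $A_i/\tr A_i$. If all the $A_i$'s are diagonal matrices, the ensemble is \emph{classical}: the entry $A_i(x,x)$ is the joint probability of the label $i$ and the observation $x$.

A classifier is a measurement, that is, a family of operators $M_i\ge0$ whose sum is the identity $\one$. For any finite family $B=(B_i)$ of positive semidefinite operators, normalized or not, let
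\begin{equation*}
s(B):=\max_M\sum_i\tr M_iB_i,\qquad p_*(B):=\sum_i\tr B_i-s(B).
\end{equation*}
Thus $p_*(A)=1-s(A)$ is the least misclassification probability. In general it has no closed form, but one has the well-known dual formula \cite{holevo,ykl}
\begin{equation}\label{eq:dual}
s(B)=\min\{\tr Y\colon Y\ge B_i\text{ for all }i\}.
\end{equation}

With $\|\cdot\|_1$ denoting the trace norm, let $\De:=\sum_{i<j}\|A_i-A_j\|_1$. For classical ensembles, Pinelis \cite{pinelis} found the exact bounds on $p_*(A)$ in terms of $\De$; in particular,
\begin{equation}\label{eq:pinelis}
1-\frac{1+\De}k\le p_*(A)\le1-\frac1{k-\De}.
\end{equation}
Since $2p_*(A_i,A_j)=\tr(A_i+A_j)-\|A_i-A_j\|_1$, these are bounds in terms of the errors of the two-class subproblems. The exact upper and lower bounds can differ by a factor of $k/2$. This raises the question of how many classes the subproblems must have in order to determine the $k$-class error.

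There are two natural meanings of knowing a subproblem. For $I\subseteq[k]$, let $A_I:=(A_i)_{i\in I}$. Take an integer $m$ with $2\le m\le k$ and two ensembles $A$ and $A'$ of $k$ classes, possibly on different spaces.
\begin{itemize}
\item $A$ and $A'$ are \emph{$m$-matched} if $s(A_I)=s(A'_I)$ whenever $1\le|I|\le m$. That is, the priors are the same, and so is the least error probability in each subproblem with at most $m$ classes, under the induced priors.
\item $A$ and $A'$ are \emph{$m$-equivalent} if, whenever $1\le|I|\le m$, there are channels (completely positive trace-preserving maps) $\Phi_I$ and $\Psi_I$ such that $\Phi_I(A_i)=A_i'$ and $\Psi_I(A_i')=A_i$ for all $i\in I$. That is, the subproblems are equivalent as statistical experiments.
\end{itemize}
The second property implies the first. Let $D_\mat(k,m)$ be the supremum of $|p_*(A)-p_*(A')|$ over all $m$-matched pairs, and let $R_\mat(k,m)$ be the least $R$ such that $p_*(A')\le R\,p_*(A)$ for all such pairs. Define $D_\eqv(k,m)$ and $R_\eqv(k,m)$ in the same way for $m$-equivalent pairs.

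\begin{remark}\label{rem:classical}
For a classical ensemble, $s(A_I)$ is the measure of the union over $i\in I$ of the sets $\Omega_i:=\{(x,t)\colon0<t\le A_i(x,x)\}$, with the counting measure in $x$ and the Lebesgue measure in $t$. So the classical case is a matter of inclusion--exclusion. For instance, the upper bound in \eqref{eq:pinelis} corresponds to the Chung--Erd\H{o}s inequality \cite{chung-erdos}. By the approximate inclusion--exclusion theorem of Linial and Nisan \cite{linial-nisan}, for $m$-matched \emph{classical} ensembles the ratio $s(A')/s(A)$ is $O(k/m^2)$ if $m\le\sqrt k$, and it is $1+O(e^{-2m/\sqrt k})$ if $m\ge\sqrt k$.
\end{remark}

Our first main result shows that this principle fails for quantum states. All proofs are given in Section~\ref{proofs}.

\begin{theorem}\label{th:mat}
There are universal positive constants $c$ and $C$ such that, for $2\le m\le k$,
\begin{gather}
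c\,\frac km\le R_\mat(k,m)\le38\,\frac km,\label{eq:Rmat}\\
\max\Big[c\Big(1-\frac mk\Big)^C,\ 1-C\sqrt{\frac mk}\,\Big]\le D_\mat(k,m)\le1-\frac mk.\label{eq:Dmat}
\end{gather}
In particular, for $m=m_k$ and $k\to\infty$, one has $D_\mat(k,m)\to0$ if and only if $m/k\to1$, and $D_\mat(k,m)\to1$ if and only if $m/k\to0$. The lower bounds hold even if only uniform priors are allowed.
\end{theorem}

Thus, the exact errors of all the subproblems containing up to $99\%$ of the classes leave an uncertainty in $p_*$ that is bounded away from $0$. The lower bounds for small $m/k$ come from

\begin{proposition}\label{prop:tradeoff}
There is a universal constant $C$ such that, if $2\le m\le k$ and $0<x\le1/(2m)$, then some $m$-matched ensembles $A$ and $A'$ with uniform priors satisfy
\begin{equation*}
p_*(A)\le Cmx\quad\text{and}\quad p_*(A')\ge1-\frac C{kx}.
\end{equation*}
\end{proposition}

Our second main result shows that the missing information is nevertheless present in the subproblems. It is lost when each of them is summarized by its error probability.

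\begin{theorem}\label{th:eq}
For $2\le m\le k$,
\begin{equation}\label{eq:Req}
\frac15\Big(1+\frac k{m^2}\Big)\le R_\eqv(k,m)\le64\Big(1+\frac k{m^2}\Big).
\end{equation}
Moreover, for $m=m_k$ and $k\to\infty$, one has $D_\eqv(k,m)\to0$ if and only if $m/\sqrt k\to\infty$.
\end{theorem}

Behind Theorem~\ref{th:eq} is a noncommutative substitute for the measures of intersections. Consider the functionals
\begin{equation}\label{eq:word}
A\mapsto\int_0^\infty\tr\big[f_1(A_{i_1}/t)\cdots f_j(A_{i_j}/t)\big]\dd t,
\end{equation}
where $f_1,\dots,f_j$ are bounded Borel functions on $[0,\infty)$, each at most a constant times $x^2$ in absolute value. If the ensemble is classical and each of these functions is the indicator $\ii{x\ge1}$, then \eqref{eq:word} is the measure of $\Omega_{i_1}\cap\dots\cap\Omega_{i_j}$. Call a functional \emph{$m$-local} if it is a finite linear combination of functionals \eqref{eq:word} with $1\le j\le m$. Such a functional takes equal values on $m$-equivalent ensembles, and we have the following approximate inclusion--exclusion formula.

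\begin{proposition}\label{prop:local}
For each $\vp>0$ there is a real $C_\vp$ with the following property. For each $k$ there is a $\lceil C_\vp\sqrt k\,\rceil$-local functional $\Lambda$ such that $|s(A)-\Lambda(A)|\le\vp$ for all ensembles $A$ of $k$ classes, in all finite dimensions.
\end{proposition}

\begin{remark}\label{rem:cycle}
The exponential rate in Remark~\ref{rem:classical} does not carry over. Let $k\ge3$, let $e_1,\dots,e_k$ be orthonormal, let $u_j:=(e_j+e_{j+1})/\sqrt2$ with $e_{k+1}:=\pm e_1$, and let $A_j:=u_ju_j^*/k$. Changing signs of basis vectors shows that the two ensembles so obtained are $(k-1)$-equivalent. The Gram matrix $G$ of the $u_j$'s has the eigenvalues $1+\cos\theta$, where $e^{ik\theta}=\pm1$. By symmetry, $G^{1/2}$ has a constant diagonal, and hence $s(A)=(\frac1k\tr G^{1/2})^2$; see \cite{belavkin}. The two values of $s(A)$ are $\frac2{k^2}\cot^2\frac\pi{2k}$ and $\frac2{k^2}\csc^2\frac\pi{2k}$. Therefore $D_\eqv(k,k-1)\ge2/k^2$.
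\end{remark}

Concerning $m=2$, we also record the quantum form of \eqref{eq:pinelis}.

\begin{proposition}\label{prop:De}
For every ensemble,
\begin{equation}\label{eq:De}
1-\frac{1+\De}k\le p_*(A)\le1-\frac1{k-\De^2/(k-1)}.
\end{equation}
The upper bound is attained if $A_i=u_iu_i^*/k$ and the $u_i$'s form an equiangular tight frame, that is, are unit vectors in $\mathbb C^d$ with $|\langle u_i,u_j\rangle|^2=\frac{k-d}{d(k-1)}$ for $i\ne j$.
\end{proposition}

Let us compare these results with earlier ones. Audenaert and Mosonyi \cite{aud-mos} conjectured that $p_*$ is at most a constant times the sum of the two-class errors. Cheng and Liu \cite{cheng-liu} proved this with the constant $8$, and Lee and Lami \cite{lee-lami} obtained the optimal universal constant: for every finite family $B$,
\begin{equation}\label{eq:LL}
p_*(B)\le4\sum_{i<j}p_*(B_i,B_j).
\end{equation}
The upper bound in \eqref{eq:De} refines \eqref{eq:LL}, since it gives $p_*/(1-p_*)\le2(k-1-\De)=4\sum_{i<j}p_*(A_i,A_j)$. Its short proof builds on the harmonic-mean quantity used in \cite{cheng-liu,lee-lami}. The lower bound in \eqref{eq:De} is known; see \cite{loubenets}.

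Lee and Lami also proposed controlling the full problem through the errors of larger subproblems. Theorem~\ref{th:mat} determines, up to a constant factor, the best worst-case ratio that any such method, linear or not, can guarantee. It does not address their conjecture on the monotonicity of the best linear coefficients.

Weiner \cite{weiner} studies the set function $I\mapsto p_*(A_I)$, for uniform priors, under the name of the discrimination profile. He shows that quantum profiles violate classical inclusion--exclusion inequalities. Theorem~\ref{th:mat} shows that they also lack the approximate inclusion--exclusion property. In Theorem~\ref{th:eq}, the lower bounds use classical ensembles only and are variants of those in \cite{linial-nisan}. The new content of that theorem is in the upper bounds, where the use of Chebyshev polynomials is again borrowed from \cite{linial-nisan}.

We have not tried to optimize the constants, and the true rate of decay of $D_\eqv$ remains open. So does the intermediate problem in which the errors of the subproblems are known for all priors.

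\section{Proofs}\label{proofs}

The functional $s$ is positively homogeneous, is additive under direct sums, and does not decrease when members are added to the family. Also, $0\le s(B)\le\sum_i\tr B_i$. For the empty family, put $s:=0$. If $M$ is an optimal measurement for $A$, then, relabeling the outcomes outside $I$, we get
\begin{equation}\label{eq:restrict}
s(A_I)\ge\sum_{i\in I}\tr M_iA_i,\quad\text{that is,}\quad p_*(A_I)\le\sum_{i\in I}\tr(\one-M_i)A_i.
\end{equation}
Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, and for a Hermitian $Q$ let $QBQ:=(QB_iQ)_i$. Since $s(QBQ)=\max_M\sum_i\|M_i^{1/2}QB_i^{1/2}\|_2^2$,
\begin{equation}\label{eq:seminorm}
Q\mapsto\sqrt{s(QBQ)}\quad\text{is a seminorm.}
\end{equation}
Below, $C,C_0,C_1,\dots$ are universal positive constants; $C$ may change from line to line.

\medskip

The ensembles for Theorem~\ref{th:mat} will be made of independent random classes. Let $Z$ be a random positive semidefinite matrix with finitely many values, and let $Z_0,Z_1,\dots$ be independent copies of $Z$. Define the \emph{accuracy function} of $Z$ by
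\begin{equation*}
a_Z(n):=\frac{\E s(Z_0,\dots,Z_n)}{n+1},\qquad n=0,1,\dots,
\end{equation*}
and let $\CC$ be the set of all accuracy functions. For functions of $n$, ``on $[0,r]$'' will mean ``at all integers in $[0,r]$''. Taking multiples and direct sums, we see that $\CC$ is a convex cone. For $a\in\CC$, call $a(0)$ the \emph{mass} and $w(a):=\sup_n(n+1)a(n)$ the \emph{width} of $a$, so that $0\le a(n)\le a(0)\le w(a)$.

For $0<t\le1$ and any function $g$, let $T_tg(n):=\E g(\Bin(n,t))$, where $\Bin(n,t)$ is a binomial random variable. Then $T_tT_{t'}=T_{tt'}$. If $\xi$ is Bernoulli with parameter $t$ and independent of $Z$, then the identity $j\binom{n+1}j=(n+1)\binom n{j-1}$ yields $a_{\xi Z/t}=T_ta_Z$. Hence, for $a\in\CC$,
\begin{equation}\label{eq:thin}
T_ta\in\CC,\qquad T_ta(0)=a(0),\qquad w(T_ta)\le w(a)/t.
\end{equation}
Each $a=a_Z\in\CC$ is \emph{realized} by the operators
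\begin{equation}\label{eq:realize}
A_i:=\frac1k\bigoplus_{z_1,\dots,z_k}\Big(\prod_{j=1}^k\P(Z=z_j)\Big)z_i,\quad\text{for which}\quad s(A_I)=\frac{|I|}k\,a(|I|-1).
\end{equation}
The constant function $1$ is realized, in the same sense, by $k$ orthogonal states with uniform priors, and sums of functions are realized by direct sums. So it suffices to find two realizable functions that agree on $[0,m-1]$ and differ at $k-1$, and then to divide them by their common value at $0$.

The next lemma is the only place in this construction where noncommutativity is used. Its point is that the cost $K(r)$ is polynomial in $r$.

\begin{lemma}\label{lem:interp}
Let $r\ge0$ and $K(r):=2^{10}(r+1)^{12}$. If $|g|\le1$ on $[0,r]$, then there are $a,b\in\CC$ of widths at most $K(r)$ such that $a-b=g$ on $[0,r]$.
\end{lemma}

\begin{proof}
We may assume that $r$ is an integer. Let $q:=1/(8(r+1)^3)$. Fix $d\in[r+1]$ and let $\tau:=q/(2d^4)$.

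Let $u_1,u_2,\dots$ be independent copies of a random unit vector $u$ in $\mathbb C^d$. Let $\mathcal G$ be the event that all eigenvalues of the Gram matrix of $u_1,\dots,u_d$ exceed $d\tau$. Suppose first that $u$ is uniformly distributed. Then the squared distance from any one of these $d$ vectors to the span of the others is at most $\eta:=q/(2d^2)$ with probability $1-(1-\eta)^{d-1}\le d\eta$. The trace of the inverse Gram matrix is the sum of the reciprocals of these squared distances, and $\eta/d=d\tau$. Hence $\P(\mathcal G)\ge1-q/2$. The event $\mathcal G$ is defined by an open condition. So, rounding $u$ to a fine enough finite net, we may assume that $u$ has finitely many values and $\P(\mathcal G)\ge1-q$.

For $j\ge0$, let
\begin{equation*}
\rho_j:=\frac1\tau\big[s(u_1u_1^*,\dots,u_ju_j^*,\tau\one)-s(u_1u_1^*,\dots,u_ju_j^*)\big]\in[0,d].
\end{equation*}
We claim that $\rho_j=(d-j)_+$ on $\mathcal G$, where $x_+:=\max(0,x)$. This is clear for $j=0$. For $j\ge1$, let $j':=\min(j,d)$ and let $\Pi$ be the projection onto the span of $u_1,\dots,u_j$; it has rank $j'$. A minimizer $Y_0$ in \eqref{eq:dual} for $(u_iu_i^*)_{i\le j}$ satisfies $Y_0\ge\frac1{j'}\sum_{i\le j'}u_iu_i^*\ge\tau\Pi$. So $Y_0+\tau(\one-\Pi)$ dominates $\tau\one$ as well, whence $\rho_j\le d-j'$. Conversely, if $Y$ dominates all the $u_iu_i^*$ and $\tau\one$, then $\tr\Pi Y\Pi\ge\tr Y_0$ and $\tr(\one-\Pi)Y\ge\tau(d-j')$. This proves the claim.

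Now let $(Z,Z')$ equal $(\tau\one,0)$ with probability $q$ and $(uu^*,uu^*)$ otherwise. Since $Z,Z'\le\one$, the widths of $a_Z$ and $a_{Z'}$ are at most $d$. We have
\begin{equation*}
\phi_d(n):=\frac{a_Z(n)-a_{Z'}(n)}{q\tau}=\sum_{l=1}^{n+1}\frac{\P(\Bin(n+1,q)=l)}{(n+1)q}\,\E\rho_{n+1-l}.
\end{equation*}
The weights here sum to at most $1$, and the first of them is $(1-q)^n$. Thus $\phi_d(n)$ is an average of numbers in $[0,d]$ in which $(d-n)_+$ has weight at least $(1-q)^{n+1}$. So
\begin{equation}\label{eq:ramp}
|\phi_d(n)-(d-n)_+|\le d(n+1)q\le(r+1)^2q\quad\text{on }[0,r].
\end{equation}

Set $g(n):=0$ for $n>r$. Then $g(n)=\sum_{d=1}^{r+1}c_d(d-n)_+$ with $c_d:=g(d-1)-2g(d)+g(d+1)\in[-4,4]$. By \eqref{eq:ramp}, $|g-\sum_dc_d\phi_d|\le1/2$ on $[0,r]$. Repeating this for the remainder and summing the geometric series, we obtain $g=\sum_dc_d'\phi_d$ on $[0,r]$ with $|c_d'|\le8$. Collecting the terms of each sign gives $a$ and $b$, of widths at most $\sum_{d=1}^{r+1}8d\cdot2d^4/q^2\le K(r)$.
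\end{proof}

If $g$ vanishes on $[0,r]$, then $T_tg$ is very small for $n$ somewhat less than $r/t$. By using Lemma~\ref{lem:interp} on a sequence of scales, we can cancel it there exactly, with a mass that does not depend on $t$.

\begin{lemma}\label{lem:correct}
Let $r\ge1$, $0<\de\le1/2$, and $0<t\le1$. Suppose that $g=0$ on $[0,r]$ and $|g(n)|\le n+1$ for all $n$. Let $\vp:=\exp(C_0\de^{-52}r^{-13})-1$, with a large enough universal $C_0$. Then there are $a,b\in\CC$, of masses at most $\vp$ and widths at most $\vp/t$, such that $a-b=T_tg$ on $[0,(1-\de)r/t]$.
\end{lemma}

\begin{proof}
For $l=0,1,\dots$, let
\begin{equation*}
t_l:=\min(1,2^lt),\quad\theta_l:=1-\frac{\de l}{l+1},\quad r_l:=\frac{\theta_l\,t_l\,r}t,\quad\de_l:=\theta_l-\theta_{l+1}\ge\frac\de{(l+2)^2},
\end{equation*}
and let $\ell$ be the first index with $t_\ell=1$. For $l\le\ell$ we construct functions $g_l$ and numbers $\mu_l$ such that $g_l=0$ on $[0,r_l]$, $|g_l(n)|\le\mu_l(n+1)$ for all $n$, and
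\begin{equation}\label{eq:scales}
T_tg=T_{t_l}g_l+\sum_{i=1}^lT_{t_i}(a_i-b_i)
\end{equation}
for some $a_i,b_i\in\CC$. Start with $g_0:=g$ and $\mu_0:=1$.

Given $g_l$ with $l<\ell$, let $f:=T_{t_l/t_{l+1}}g_l$, so that $|f(n)|\le\mu_l(n+1)$. If $n\le r_{l+1}$, then the mean of $\Bin(n,t_l/t_{l+1})$ is at most $r_l\theta_{l+1}/\theta_l\le(1-\de_l)r_l$. By Chernoff's bound, this variable exceeds $r_l$ with probability at most $e^{-\de_l^2r_l/2}$. Hence $|f|\le\mu_l(r_{l+1}+1)e^{-\de_l^2r_l/2}$ on $[0,r_{l+1}]$. By Lemma~\ref{lem:interp}, $f=a_{l+1}-b_{l+1}$ on $[0,r_{l+1}]$ for some $a_{l+1},b_{l+1}\in\CC$ of widths at most $\mu_l\vp_l$, where
\begin{equation*}
\vp_l:=K(r_{l+1})(r_{l+1}+1)e^{-\de_l^2r_l/2}.
\end{equation*}
Put $g_{l+1}:=f-a_{l+1}+b_{l+1}$ and $\mu_{l+1}:=\mu_l(1+\vp_l)$. This completes the step.

For $l<\ell$ we have $r_l\ge2^{l-1}r$ and $r_{l+1}\le2^{l+1}r$. Since $e^{-x}\le26!\,x^{-26}$, it follows that $\vp_l\le C\de^{-52}r^{-13}2^{-13l}(l+2)^{104}$. Therefore
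\begin{equation*}
\sum_{l<\ell}\mu_l\vp_l=\prod_{l<\ell}(1+\vp_l)-1\le\vp.
\end{equation*}
Finally, $T_{t_\ell}g_\ell=g_\ell$ vanishes on $[0,r_\ell]$, and $r_\ell\ge(1-\de)r/t$. By \eqref{eq:scales} and \eqref{eq:thin}, the functions $a:=\sum_{i=1}^\ell T_{t_i}a_i$ and $b:=\sum_{i=1}^\ell T_{t_i}b_i$ are as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Let $\psi(n):=1/(n+1)$. This is the accuracy function of the constant $1\times1$ matrix $1$, and its width is $1$. Let $t:=1/(2m)$, $y:=x/t\le1$, and $f:=1-T_y\psi$. Then $0\le f(n)\le\P(\Bin(n,y)\ge1)\le ny$.

By Lemma~\ref{lem:interp}, $f=a_0-b_0$ on $[0,1]$ for some $a_0,b_0\in\CC$ of widths at most $K(1)y$. The function $g:=f-a_0+b_0$ vanishes on $[0,1]$, and $|g(n)|\le K(1)y(n+1)$. Apply Lemma~\ref{lem:correct} to $g/(K(1)y)$, with $r=1$ and $\de=1/2$. Since $1-T_x\psi=T_ta_0-T_tb_0+T_tg$, we obtain $a,b\in\CC$, of masses at most $Cmx$ and widths at most $Cm^2x$, such that
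\begin{equation*}
1+b=T_x\psi+a\quad\text{on }[0,m].
\end{equation*}
Divide both functions by their common value $1+b(0)$ at $0$, and let $A$ and $A'$ realize the left and the right one, respectively. These ensembles are $m$-matched and have uniform priors. Moreover, $p_*(A)\le b(0)\le Cmx$ and
\begin{equation*}
1-p_*(A')\le\frac{w(T_x\psi)+w(a)}k\le\frac{1+Cm^2x^2}{kx}\le\frac{1+C}{kx}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mat}]
Let $C$ be the constant in Proposition~\ref{prop:tradeoff}. Taking there $x=1/(2\sqrt{km})$, we get $D_\mat\ge1-3C\sqrt{m/k}$. If $k\ge4Cm$, we may take $x=2C/k$, which gives $R_\mat\ge k/(4C^2m)$. If $k<4Cm$, we use $R_\mat\ge1$.

To prove the remaining lower bound, assume $m<k$ and let
\begin{equation*}
\de:=\tfrac12(1-m/k),\qquad n:=k-1,\qquad r:=C_1\de^{-52},
\end{equation*}
with $C_1\ge1$ to be chosen. If $n\le2r$, apply Lemma~\ref{lem:interp} to the indicator of the point $n$. By \eqref{eq:realize}, this gives $D_\mat\ge1/K(2r)$.

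Suppose that $n>2r$, and let $t:=(1+\de)r/n<1$. By Lemma~\ref{lem:interp}, there are $a_0,b_0\in\CC$ of widths at most $1$ such that $g:=a_0-b_0$ equals $0$ on $[0,r]$ and $1/K(2r)$ on $(r,2r]$. Note that $|g|\le1$ everywhere. The variable $\Bin(n,t)$ has mean $(1+\de)r$, and so it lies in $(r,2r]$ with probability at least $1-2e^{-\de^2r/5}$. Hence
\begin{equation*}
T_tg(n)\ge1/K(2r)-4e^{-\de^2r/5}.
\end{equation*}
Let $a$, $b$, and $\vp$ be as in Lemma~\ref{lem:correct} for this $g$. Since $(1-\de)r/t\ge(1-2\de)n\ge m-1$, the functions $T_ta_0+b$ and $T_tb_0+a$ agree on $[0,m-1]$. Their common mass is at most $1+\vp$, and their difference at $n$ is at least $T_tg(n)-\vp$. Now, $\vp=\exp(C_0C_1^{-1}r^{-12})-1$ and $e^{-\de^2r/5}\le C\de^{-52}r^{-26}\le CC_1^{-1}r^{-12}$, whereas $K(2r)\le2^{10}(3r)^{12}$. So, for a large enough $C_1$, the difference at $n$ is at least $1/(2K(2r))$, and $\vp\le1$. Thus, in both cases, $D_\mat\ge1/(4K(2r))\ge\de^{624}/C$.

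We turn to the upper bounds. Let $A$ and $A'$ be $m$-matched. Averaging \eqref{eq:restrict} over all $I$ with $|I|=m$, we find an $I$ such that $\frac mk\,s(A)\le s(A_I)=s(A_I')\le s(A')$. Hence $s(A)-s(A')\le1-m/k$, which completes the proof of \eqref{eq:Dmat}.

Next, split $[k]$ into $\nu:=\lceil k/\lfloor m/2\rfloor\rceil$ nonempty blocks $I_\al$, each of size at most $m/2$; note that $\nu-1\le3k/m$. Let $S_\al:=\sum_{i\in I_\al}A_i'$. Let $(N_\al)$ be an optimal measurement for $(S_\al)$, and let $(M_i)_{i\in I_\al}$ be an optimal one for $A'_{I_\al}$. The operators $N_\al^{1/2}M_iN_\al^{1/2}$, where $i\in I_\al$, together form a measurement, and
\begin{align*}
\one-N_\al^{1/2}M_iN_\al^{1/2}&=\one-N_\al+N_\al^{1/2}(\one-M_i)N_\al^{1/2}\\
&\le\one-N_\al+2(\one-M_i)+2(\one-N_\al^{1/2})^2\le3(\one-N_\al)+2(\one-M_i).
\end{align*}
Merging outcomes shows that $p_*(S_\al,S_\be)\le p_*(A'_{I_\al\cup I_\be})$. So, by \eqref{eq:LL},
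\begin{equation*}
p_*(A')\le12\sum_{\al<\be}p_*(A'_{I_\al\cup I_\be})+2\sum_\al p_*(A'_{I_\al}).
\end{equation*}
On the right we may replace $A'$ by $A$. Then \eqref{eq:restrict} yields $p_*(A')\le(12(\nu-1)+2)p_*(A)\le38\frac km\,p_*(A)$.
\end{proof}

The proof of Proposition~\ref{prop:local} rests on two lemmas. The first one reduces the problem to operators whose nonzero eigenvalues are comparable.

\begin{lemma}\label{lem:bands}
Let $L>1$, $f(x):=x\ii{1\le x<L}$, and $B^t:=(f(A_i/t))_{i\in[k]}$, where $A$ is an ensemble. Then
\begin{equation*}
s(A)\le\frac1{\ln L}\int_0^\infty s(B^t)\dd t\le\Big(\sqrt{s(A)}+\frac2{\sqrt{\ln L}}\Big)^2.
\end{equation*}
\end{lemma}

\begin{proof}
For $a\ge0$,
\begin{equation}\label{eq:intf}
\int_0^\infty f(a/t)\dd t=a\ln L.
\end{equation}
Applying an optimal measurement for $A$ to each $B^t$, we get the first inequality.

For the second, we may assume that $\sum_iA_i$ is invertible. Then a minimizer $Y$ in \eqref{eq:dual} for $A$ is invertible too. Let $Q_1,Q_2,Q_3$ be the spectral projections of $Y/t$ for the intervals $(0,1)$, $[1,L)$, $[L,\infty)$. Since $B_i^t\le Y/t$ and $B^t_i\le L\one$,
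\begin{equation*}
s(Q_2B^tQ_2)\le\tr f(Y/t)\quad\text{and}\quad s(Q_3B^tQ_3)\le L\tr Q_3.
\end{equation*}
The integrals in $t$ of these two bounds are $s(A)\ln L$ and $s(A)\le1$, respectively. Next,
\begin{equation*}
s(Q_1B^tQ_1)\le\sum_i\tr B_i^tQ_1\le t\sum_i\tr B_i^tY^{-1}.
\end{equation*}
If $u$ is a unit eigenvector of $A_i$ with eigenvalue $a>0$, then $auu^*\le Y$, and so $\langle u,Y^{-1}u\rangle\le1/a$. The contribution of $u$ to the last bound is therefore at most $f(a/t)\,t/a\le\ii{t\le a}$. Hence $\int_0^\infty s(Q_1B^tQ_1)\dd t\le\sum_i\tr A_i=1$. It remains to use \eqref{eq:seminorm} and Minkowski's inequality.
\end{proof}

On a direct sum $\mathcal K=\mathcal K_1\oplus\dots\oplus\mathcal K_k$, let $\EE$ be the map that replaces the off-diagonal blocks of an operator by zeros. An \emph{$\EE$-polynomial} is a formal expression built from $\one$ and a variable $G$ by finitely many linear combinations, products, and applications of $\EE$.

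\begin{lemma}\label{lem:frame}
For any $\be>0$ and $\vp>0$ there is an $\EE$-polynomial $\mathcal P$, depending only on $\be$ and $\vp$, with the following property. Let $k$ be arbitrary, and let $V=(V_1\ \cdots\ V_k)\colon\mathcal K\to\HH$ be an operator between finite-dimensional spaces with $\|V\|^2\le\be$. Then, with $G:=V^*V$ and $N:=\dim\mathcal K$,
\begin{equation*}
\big|s\big((V_iV_i^*)_i\big)-\tr\mathcal P(G)\big|\le\vp N.
\end{equation*}
\end{lemma}

\begin{proof}
Let $B_i:=V_iV_i^*$. Let $\mathcal X$ be the set of block-diagonal $X=\bigoplus_iX_i$ with $0\le X\le\be\one$, and let
\begin{equation*}
F_\rho(X):=\tr\big[2(G^{1/2}XG^{1/2}+\rho^2\one)^{1/2}-X\big],\qquad\rho\ge0.
\end{equation*}
We first check that $s(B)=\max_{\mathcal X}F_0$. The operator $U:=VXV^*$ has the same nonzero eigenvalues as $G^{1/2}XG^{1/2}$. If $Y>0$ and $Y\ge B_i$ for all $i$, then $V_i^*Y^{-1}V_i\le\one$, and so
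\begin{equation*}
2\tr U^{1/2}\le\tr Y+\tr Y^{-1}U\le\tr Y+\tr X.
\end{equation*}
Thus $F_0\le s(B)$. Conversely, let $M$ be an optimal measurement and $Y$ a minimizer in \eqref{eq:dual}. Then $\sum_i\tr(Y-B_i)M_i=0$, whence $B_iM_i=YM_i$ for all $i$. For $X_i:=V_i^*M_iV_i$ we get $X\in\mathcal X$, $\tr X=s(B)$, and $U=\sum_iB_iM_iB_i=Y^2$. So $F_0(X)=s(B)$.

For $\rho>0$ we have $0\le F_\rho-F_0\le2\rho N$. The function $F_\rho$ is concave on $\mathcal X$. Its gradient in the space of block-diagonal Hermitian operators is
\begin{equation*}
\nabla F_\rho(X)=\EE\big[G^{1/2}(G^{1/2}XG^{1/2}+\rho^2\one)^{-1/2}G^{1/2}\big]-\one,
\end{equation*}
of operator norm at most $1+\be/\rho$. In that space, the nearest-point projection onto $\mathcal X$ for $\|\cdot\|_2$ is given by the function $\kappa(x):=\min(\be,x_+)$. Consider the usual projected gradient ascent with step $h>0$:
\begin{equation*}
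X^{(0)}:=0,\qquad X^{(j+1)}:=\kappa\big(X^{(j)}+h\nabla F_\rho(X^{(j)})\big).
\end{equation*}
If $\bar X$ maximizes $F_\rho$ on $\mathcal X$, then, by concavity,
\begin{equation*}
\|X^{(j+1)}-\bar X\|_2^2\le\|X^{(j)}-\bar X\|_2^2-2h\big[F_\rho(\bar X)-F_\rho(X^{(j)})\big]+h^2(1+\be/\rho)^2N.
\end{equation*}
Summing over $j<J$, we obtain
\begin{equation*}
\Big|s(B)-\frac1J\sum_{j<J}F_\rho(X^{(j)})\Big|\le\Big(2\rho+\frac{h(1+\be/\rho)^2}2+\frac{\be^2}{2hJ}\Big)N\le\frac{\vp N}2
\end{equation*}
for suitable $\rho$, $h$, and $J$ depending only on $\be$ and $\vp$.

Call an operator-valued function of $(G,\EE)$ \emph{approximable} if it is a limit of $\EE$-polynomials in the operator norm, uniformly over all $k$, all $\mathcal K_1,\dots,\mathcal K_k$, and all $G$ with $0\le G\le\be\one$. Since $\EE$ is a contraction, each approximable function is bounded, and these functions form an algebra closed under $\EE$ and under uniform limits. By the Weierstrass theorem, this algebra is also closed under applying a continuous function on a compact interval to a Hermitian element whose spectra lie in that interval. By induction, each $X^{(j)}$ is approximable. Hence $\frac1J\sum_{j<J}F_\rho(X^{(j)})$ is the trace of an approximable function. Take for $\mathcal P$ an $\EE$-polynomial within $\vp/2$ of that function.
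\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
It suffices to achieve the error $11\vp$ for $0<\vp<1$. Let $L:=e^{1/\vp^2}$, and let $n$ be the largest odd integer not exceeding $\max(1,\vp\sqrt k)$, so that $\vp\sqrt k/3\le n\le\sqrt k$. The formula
\begin{equation*}
q(kL\sin^2\theta):=\frac{\sin n\theta}{n\sin\theta}=1-\frac2n\sum_{|j|<n/2}\sin^2j\theta
\end{equation*}
defines a polynomial $q$ of degree $(n-1)/2$. For $x\in[0,kL]$ we have $0\le1-q(x)\le\min(2,n^2x/(2kL))$, and $q=1$ if $n=1$. Therefore, on this interval,
\begin{equation}\label{eq:filter}
|q(x)|\le1,\qquad L(1-q(x))^2\le\vp^2x,\qquad xq(x)^2\le kL/n^2\le\be:=9L/\vp^2.
\end{equation}

Fix $t>0$, and let $B:=B^t$ be as in Lemma~\ref{lem:bands}. Let $S:=\sum_iB_i\le kL\one$ and $Q:=q(S)$. Since $B_i\le L\one$, \eqref{eq:dual} and \eqref{eq:filter} give
\begin{equation*}
s\big((\one-Q)B(\one-Q)\big)\le L\tr(\one-Q)^2\le\vp^2\tr S.
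\end{equation*}
Both $s(B)$ and $s(QBQ)$ are at most $\tr S$. So, by \eqref{eq:seminorm}, $|s(B)-s(QBQ)|\le2\vp\tr S$.

Let $\mathcal K_i$ be the range of $B_i$, and let $V_i$ be the restriction of $QB_i^{1/2}$ to $\mathcal K_i$. Then $VV^*=QSQ\le\be\one$. Also, $N=\sum_i\operatorname{rank}B_i\le\tr S$, because the nonzero eigenvalues of $B_i$ are at least $1$. By Lemma~\ref{lem:frame}, with $G^t:=V^*V$,
\begin{equation*}
|s(B^t)-\tr\mathcal P(G^t)|\le3\vp\sum_i\tr B_i^t.
\end{equation*}
Let $\Lambda(A):=\frac1{\ln L}\int_0^\infty\tr\mathcal P(G^t)\dd t$. By \eqref{eq:intf} and Lemma~\ref{lem:bands}, $|s(A)-\Lambda(A)|\le3\vp+4\vp+4\vp^2\le11\vp$.

It remains to check locality. Let $d\ge1$ bound the number of occurrences of $G$ in each monomial of $\mathcal P$; it depends only on $\vp$. The blocks of $G^t$ are $B_i^{1/2}q(S)^2B_j^{1/2}$. When a monomial is expanded in blocks, each application of $\EE$ only forces two indices to coincide. Hence $\tr\mathcal P(G^t)$ is a linear combination of the ranks of the $B_i$'s and of the traces $\tr[B_{i_1}q(S)^2\cdots B_{i_j}q(S)^2]$ with $1\le j\le d$, with coefficients that do not depend on $A$ or $t$. The rank of $B_i$ is the trace of the indicator of $[1,L)$ evaluated at $A_i/t$. The other terms expand into traces of products of between $1$ and $dn$ factors $f(A_i/t)$. So $\Lambda$ is $dn$-local, and $dn\le d\sqrt k$.
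\end{proof}

For Theorem~\ref{th:eq} we need two more lemmas. The first is a consequence of the known structure of equivalent quantum experiments; cf.\ \cite{koashi-imoto}.

\begin{lemma}\label{lem:invariant}
An $m$-local functional takes equal values on $m$-equivalent ensembles.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the functional \eqref{eq:word}, and let $I:=\{i_1,\dots,i_j\}$. As a function of $A_I$, it is unitarily invariant, additive under direct sums, and positively homogeneous of degree $1$. If $A_I=0$, then $A_I'=0$, and there is nothing to prove. Otherwise, restricting $\Phi_I$ and $\Psi_I$ to the supports, we may assume that $\sum_{i\in I}A_i$ and $\sum_{i\in I}A'_i$ are invertible on their spaces $\HH$ and $\HH'$.

Let $P$ and $P'$ be the projections of $\HH\oplus\HH'$ onto the two summands. The channel $\Gamma(X):=\Psi_I(P'XP')\oplus\Phi_I(PXP)$ fixes each $A_i\oplus A_i'$ with $i\in I$, and so it has a positive definite fixed point. For any such channel, the space can be decomposed as $\bigoplus_b\mathcal J_b\otimes\mathcal L_b$ in such a way that the fixed points are exactly the operators $\bigoplus_bx_b\otimes\omega_b$, with arbitrary $x_b$ and certain fixed $\omega_b>0$ of trace $1$; see \cite{lindblad} or \cite[Theorem~6.14]{wolf}.

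Each fixed point $X$ of $\Gamma$ commutes with $P$ and satisfies $\tr PX=\tr P'X$. Hence $P$ commutes with $\bigoplus_b\one\otimes\omega_b$, and then with every $\bigoplus_bx_b\otimes\one$. It follows that $P=\bigoplus_b\one\otimes P_b$, where the projection $P_b$ commutes with $\omega_b$ and $\tr P_b\omega_b=1/2$. Write $A_i\oplus A_i'=\bigoplus_bx_{i,b}\otimes\omega_b$. Then $A_I$ is the direct sum of the families $(\lambda x_{i,b})_{i\in I}$ over all $b$ and all eigenvalues $\lambda$ of $\omega_b$ on the range of $P_b$, counted with multiplicity. So $\Lambda(A)=\frac12\sum_b\Lambda((x_{i,b})_{i\in I})$, and the same formula holds for $\Lambda(A')$.
\end{proof}

For $t>0$, let $b_i:=A_i(t^2\one+A_i^2)^{-1/2}$. Let $H_t$ be the $k\times k$ block operator with diagonal blocks $\one$ and off-diagonal blocks $b_ib_j$.

\begin{lemma}\label{lem:spectral}
Let $\chi(x):=(x-1)^2/(x+1)$. For every ensemble, $0<H_t\le k\one$ and
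\begin{equation*}
\frac\pi8\,p_*(A)\le\int_0^\infty\tr\chi(H_t)\dd t\le2\pi\,p_*(A).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\gamma:=1-\tr(\sum_iA_i^2)^{1/2}$. By Tyson's two-sided bound \cite[Theorem~9]{tyson}, $\gamma\le p_*(A)\le2\gamma$. The block operator $G:=(A_iA_j)_{i,j}$ is positive semidefinite and has the same nonzero eigenvalues as $\sum_iA_i^2$. So $\gamma=\tr G_0^{1/2}-\tr G^{1/2}$, where $G_0:=\bigoplus_iA_i^2$. We have
\begin{equation*}
H_t=(t^2\one+G_0)^{-1/2}(t^2\one+G)(t^2\one+G_0)^{-1/2}\ge W_t:=t^2(t^2\one+G_0)^{-1}>0.
\end{equation*}
Also, $\|H_t-\one\|\le k-1$, since $\|b_i\|\le1$. The diagonal blocks of $H_t-\one$ vanish, and hence $\tr(H_t-\one)=\tr W_t(H_t-\one)=0$.

The identity $\int_0^\infty\ln(1+a^2/t^2)\dd t=\pi a$ for $a\ge0$ now gives
\begin{equation*}
\pi\gamma=-\int_0^\infty\ln\det H_t\dd t=\int_0^\infty\tr(H_t-\one-\ln H_t)\dd t\ge\frac12\int_0^\infty\tr\chi(H_t)\dd t,
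\end{equation*}
because $x-1-\ln x=\int_1^x\frac{y-1}y\dd y\ge\chi(x)/2$. Similarly, the identity $\int_0^\infty\frac{a^2}{t^2+a^2}\dd t=\frac\pi2a$ gives
\begin{equation*}
\frac\pi2\,\gamma=\int_0^\infty\tr W_t(H_t^{-1}-\one)\dd t=\int_0^\infty\tr W_t(H_t-\one)^2H_t^{-1}\dd t\le2\int_0^\infty\tr\chi(H_t)\dd t.
\end{equation*}
For the last step, note that $W_t\le\one$ and $W_t\le H_t$. So, for a unit eigenvector $v$ of $H_t$ with eigenvalue $x$, we have $\langle v,W_tv\rangle\le\min(1,x)\le2x/(x+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
By Proposition~\ref{prop:local} and Lemma~\ref{lem:invariant}, $D_\eqv(k,m)\le2\vp$ whenever $m\ge C_\vp\sqrt k$. So $D_\eqv\to0$ if $m/\sqrt k\to\infty$.

Next, let $\mathsf T$ be the Chebyshev polynomial of degree $m-1$, and let $\tau:=\mathsf T(1+2/k)\ge1+2(m-1)^2/k$. Then
\begin{equation*}
P(x):=\chi(x)\big[1-\mathsf T(1-2x/k)/\tau\big]
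\end{equation*}
is a polynomial of degree $m$, since the bracket vanishes at $x=-1$. It is a linear combination of the powers $(x-1)^j$ with $2\le j\le m$. Moreover, $\tr(H_t-\one)^j$ is the sum of $\tr b_{i_1}^2\cdots b_{i_j}^2$ over all index sequences whose cyclically adjacent terms are distinct. Here $b_i^2$ is the value of the function $x^2/(1+x^2)$ at $A_i/t$. Hence $\int_0^\infty\tr P(H_t)\dd t$ is $m$-local. On $[0,k]$ we have $(1-1/\tau)\chi\le P\le(1+1/\tau)\chi$. So, by Lemmas~\ref{lem:invariant} and~\ref{lem:spectral},
\begin{equation*}
R_\eqv(k,m)\le16\,\frac{\tau+1}{\tau-1}\le16\Big(1+\frac k{(m-1)^2}\Big)\le64\Big(1+\frac k{m^2}\Big).
\end{equation*}

For the lower bounds, we associate a classical ensemble $A^\nu$ with each probability measure $\nu$ on $[0,1]$. Draw the label $i$ uniformly and, independently, draw $x$ from $\nu$. The observation is a set $J\subseteq[k]$ that contains $i$ and contains each other label independently with probability $x$. Given $J$, the label is uniform on $J$. Hence
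\begin{equation*}
s(A^\nu)=\E\frac1{|J|}=\int\varphi_k\dd\nu,\quad\text{where}\quad\varphi_k(x):=\frac{1-(1-x)^k}{kx},\quad\varphi_k(0):=1.
\end{equation*}
In the subproblem indexed by $I$, the statistic $J\cap I$ is sufficient. Its distribution given any $i\in I$ depends only on the moments of $\nu$ of orders less than $|I|$. So $A^\nu$ and $A^{\nu'}$ are $m$-equivalent if $\nu$ and $\nu'$ have the same moments of orders less than $m$.

By Markov's inequality for polynomials, $|p(2/k)-p(0)|\le\frac{4m^2}k\max_{[0,1]}|p|$ if $\deg p<m$. By the Hahn--Banach theorem, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$, of norm at most $4m^2/k$, such that $p(2/k)-p(0)=\int p\dd\sigma$ for all such $p$. Its two parts have the same mass $\mu\le2m^2/k$. With $\de_x$ denoting the point mass at $x$, take $\nu:=(\de_0+\sigma_+)/(1+\mu)$ and $\nu':=(\de_{2/k}+\sigma_-)/(1+\mu)$. Then $p_*(A^\nu)\le\frac\mu{1+\mu}$, whereas $p_*(A^{\nu'})\ge\frac1{2(1+\mu)}$ because $\varphi_k(2/k)\le1/2$. Thus $R_\eqv\ge\max(1,k/(4m^2))$, which completes the proof of \eqref{eq:Req}.

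Finally, suppose that $k\to\infty$ along a sequence on which $m\le\lambda\sqrt k$ for a fixed $\lambda$. Let
\begin{equation*}
v(\theta):=\cos\big((2\lambda+3)\theta\big)\,\frac{\sin^2\theta}{\theta^2},\qquad\theta\in\mathbb R.
\end{equation*}
The Fourier transform of $v$ is nonnegative, is not identically zero, and vanishes on $[-2\lambda,2\lambda]$. If $\deg p<m$, then $p(\sin^2(\theta/\sqrt k))$ is a trigonometric polynomial with frequencies in that interval, and so its integral against $v$ is $0$. In particular, $\int v_+=\int(-v)_+$. Let $\nu$ and $\nu'$ be the images of the probability densities proportional to $v_+$ and $(-v)_+$ under the map $\theta\mapsto\sin^2(\theta/\sqrt k)$. Then $A^\nu$ and $A^{\nu'}$ are $m$-equivalent. By dominated convergence,
\begin{equation*}
\big[s(A^\nu)-s(A^{\nu'})\big]\int v_+\ \longrightarrow\ \int_{\mathbb R}v(\theta)\,\frac{1-e^{-\theta^2}}{\theta^2}\dd\theta=\int_0^1\!\int_{\mathbb R}v(\theta)e^{-y\theta^2}\dd\theta\dd y.
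\end{equation*}
The inner integral is positive by Parseval's identity. So $D_\eqv$ does not tend to $0$ along this sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:De}]
For each $j$, the operator $A_j+\sum_i(A_i-A_j)_+$ dominates all the $A_i$'s. The average over $j$ of its trace is $(1+\De)/k$, and the lower bound follows from \eqref{eq:dual}.

For the upper bound we may assume, by continuity, that all the $A_i$'s are invertible. For $X,Y>0$, let $\mathsf L_X$ and $\mathsf R_Y$ be the operators of left and right multiplication. With the Hilbert--Schmidt inner product, let
\begin{equation*}
h(X,Y):=2\int_0^\infty\tr e^{-tX^{-1}}e^{-tY^{-1}}\dd t=2\big\langle\one,(\mathsf L_X^{-1}+\mathsf R_Y^{-1})^{-1}\one\big\rangle.
\end{equation*}
The first expression shows that $h$ is a positive semidefinite kernel with $h(X,X)=\tr X$. The second shows that $h$ is nondecreasing in $Y$. So, if $Y$ is a minimizer in \eqref{eq:dual} for $A$, then by the Cauchy--Schwarz inequality
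\begin{equation}\label{eq:CS}
1=\Big(\sum_ih(A_i,A_i)\Big)^2\le\Big(\sum_ih(A_i,Y)\Big)^2\le s(A)\sum_{i,j}h(A_i,A_j).
\end{equation}
For any $X,Y>0$, the identity $\frac{4xy}{x+y}=x+y-\frac{(x-y)^2}{x+y}$ gives
\begin{equation*}
2h(X,Y)=\tr(X+Y)-\big\langle X-Y,(\mathsf L_X+\mathsf R_Y)^{-1}(X-Y)\big\rangle\le\tr(X+Y)-\frac{\|X-Y\|_1^2}{\tr(X+Y)}.
\end{equation*}
Here we used the Cauchy--Schwarz inequality with a unitary $U$ such that $\langle U,X-Y\rangle=\|X-Y\|_1$, for which $\langle U,(\mathsf L_X+\mathsf R_Y)U\rangle=\tr(X+Y)$. Since $\sum_{i<j}\tr(A_i+A_j)=k-1$, one more application of the same inequality yields $\sum_{i,j}h(A_i,A_j)\le k-\De^2/(k-1)$. With \eqref{eq:CS}, this proves the upper bound.

For an equiangular tight frame, $\De^2=(k-1)^2\big(1-\frac{k-d}{d(k-1)}\big)$, and so the bound reads $s(A)\ge d/k$. Taking $Y=\one/k$ in \eqref{eq:dual} shows that equality holds.
\end{proof}

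We close with some further related work. The classical estimates of Linial and Nisan were sharpened and extended in \cite{kls,sherstov}. The two-class subproblems do determine the exponential rate of the quantum error when the number of classes is fixed and the number of copies grows; this is Li's theorem \cite{li}. For classical random classes, Zheng, Achanta, and Benjamini \cite{zab} extrapolate the accuracy from few classes to many by representing it as a moment sequence. Lemmas~\ref{lem:interp} and~\ref{lem:correct} show that quantum accuracy functions are far less rigid than moment sequences.

\end{document}
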